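# Exact Differentiable Adjacency Testing without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether two variables are adjacent in a causal graph, one searches for a set of other variables that makes them conditionally independent. The Differentiable Adjacency Test (DAT) of Amin and Wilson makes this search continuous by mixing each candidate variable with noise. Unfortunately, its guarantee requires noise with thicker tails than the data. It also certifies only the set of variables that receive no noise, which need not be the set the algorithm reports. Here we remove both restrictions. For every data distribution, an arbitrarily small random perturbation of the noise density almost surely makes the relaxation exact: every rounding of every solution is a separating set. This proves a conjecture of Amin and Wilson. We also give explicit, non-random noise that is exact for all sub-exponential data. Finally, we show that no single noise density works for all data.

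## 1. Introduction

Testing-based causal discovery removes the edge between two variables when it finds a set of other variables that separates them (Spirtes et al., 1993). With $M$ candidates there are $2^M$ sets to try. Amin and Wilson (2024) instead give each candidate a weight in $[0,1]$ that controls how much noise is added to it, and they optimize the weights by gradient descent. Their main theorem shows that this relaxation creates no false solutions if the noise has thicker tails than the data.

Unfortunately, the user must then know the tails of the data. Moreover, the theorem certifies only the variables whose weight is exactly $1$, while DAT reports all variables whose weight exceeds a threshold, $0.2$ in the experiments. Amin and Wilson conjecture that thresholding is correct for generic noise.

Here we prove this conjecture with no assumption on the data distribution (Theorem 4.2). The noise can be sub-Gaussian while the data have no moments. The result also holds for the objective that DAT minimizes, and it justifies thresholding approximate minimizers (Corollary 4.3). For sub-exponential data no randomization is needed: it suffices to make the exponent in DAT's noise irrational (Theorem 4.4). Two counter-examples show that fixed noise needs a tail assumption, and that the original assumption does not justify thresholding (Propositions 4.5 and 4.6).

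## 2. Related work

The closest work is Theorem 4.3 of Amin and Wilson (2024), recalled below. We know of no later strengthening of it. Their proof sends the noisy observation to infinity, where it carries no information, and so it can only discard noisy variables. Their Appendix E.4.2 motivates the conjecture by comparing infinitely many constraints with $M$ free weights. Our main proof makes this count rigorous. Zhou et al. (2025) give a different differentiable testing-based method, which relaxes the graph rather than the conditioning set.

Measurement error is known to alter conditional independence (Zhang et al., 2017; Blom et al., 2018; Saeed et al., 2020). For Gaussian data and Gaussian noise, Leonelli (2026, Proposition 3) shows that a statement holds at generic noise variances exactly when it holds after deleting any subset of the noisy conditioning variables. We obtain the same rounding property for arbitrary data and at all noise levels simultaneously. The latter is essential here, because DAT optimizes over noise levels and so seeks out the exceptional ones. Meek (1995) and Boeken et al. (2024) show that typical data distributions are faithful. We instead fix the data distribution and vary only the noise.

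We borrow several tools. Finite-dimensional perturbations combined with a dimension count come from the theory of prevalence (Sauer et al., 1991; Hunt et al., 1992). Lemma A.3 uses the eigenvalue method for polynomial systems (Cox et al., 2005). Proposition 4.5 uses the local inversion behind Wiener's lemma (Katznelson, 2004).

## 3. Background

Let $X,Y,Z_1,\dots,Z_M$ be real random variables with joint law $p$.

**Problem 3.1 (Separating set selection).** Decide whether $X\perp Y\mid Z_S$ for some $S\subset\{1,\dots,M\}$.

Let $N_1,\dots,N_M$ be independent of each other and of the data, with densities $f_1,\dots,f_M$. For $\psi\in[0,1]^M$ define $\tilde Z_\psi$ by
$$\tilde Z_{\psi,m}=\psi_mZ_m+(1-\psi_m)N_m .$$

**Problem 3.2 (Separating representation search).** Decide whether $X\perp Y\mid\tilde Z_\psi$ for some $\psi$.

A separating set $S$ gives the solution $\psi=\mathbf 1_S$. Amin and Wilson prove a converse: if $X\perp Y\mid\tilde Z_\psi$, then $\{m:\psi_m=1\}$ is separating. They assume that the $f_m$ are positive, bounded, symmetric and decreasing on $(0,\infty)$, that $(\log f_m)'(x)\to0$, and that $(\log f_m)'(x)\le(\log f_m)'(x+1)$ for $x>0$. They also assume a tail condition on $p$, which for $M=1$ reads
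$$\sum_{l\ge0}\frac{p(|Z|\ge l+R)}{f(h(l+2R+1))}\to0\quad\text{as }R\to\infty,\text{ for every }h>0. \tag{1}$$
We call these conditions the *thick-tail assumption*. Their conjecture is that, for generic noise, $\{m:\psi_m>c\}$ is separating for thresholds $c$ away from $0$ and $1$.

In practice DAT chooses statistics $T=(T_c)_c$ and minimizes
$$L(\psi)=\sum_c E\Big(E[T_c(X)\mid Y,\tilde Z_\psi]-E[T_c(X)\mid\tilde Z_\psi]\Big)^2 .$$
We allow any finite or countable family with $\sum_cE[T_c(X)^2]<\infty$. Let $q_1,q_2,\dots$ enumerate $\mathbb Q$. For the *indicator statistics* $T_c(x)=2^{-c}\mathbf 1\{x\le q_c\}$, we have $L(\psi)=0$ if and only if $X\perp Y\mid\tilde Z_\psi$. Results about $L$ therefore include results about conditional independence.

## 4. Exact relaxations

In Section 4.1 we show that generic noise makes the relaxation exact. In Section 4.2 we apply this to DAT's decision rule. In Section 4.3 we give non-random exact noise, and in Section 4.4 we describe the limits of non-random noise.

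### 4.1 Generic noise is exact for any data

The *face* of $\psi$ is the set of $\psi'\in[0,1]^M$ that agree with $\psi$ wherever $\psi_m\in\{0,1\}$.

**Definition 4.1.** The noise is *exact* for $(p,T)$ if, whenever $L(\psi)=0$, the function $L$ vanishes on the whole face of $\psi$.

For the indicator statistics, exactness gives
$$X\perp Y\mid\tilde Z_\psi\ \Longrightarrow\ X\perp Y\mid Z_S\quad\text{for every }S\text{ with }\{m:\psi_m=1\}\subset S\subset\{m:\psi_m>0\}. \tag{2}$$
The smallest $S$ in (2) is the conclusion of Amin and Wilson, and the sets $\{m:\psi_m>c\}$ are their conjecture. If the separating set is unique, (2) forces $\psi$ to be its indicator. In general $\psi$ need not be near an indicator, since the weight of a variable independent of all the others is arbitrary.

Call a function $g$ *regular* if it has bounded variation and its variation measure satisfies $\int(1+|x|)\,|Dg|(dx)<\infty$. Every bounded unimodal density is regular. This includes the Gaussian and every density allowed by the thick-tail assumption.

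Fix a regular density $f_0$ and $\varepsilon>0$, and let $\phi$ be the standard normal density. Draw independent weights $\theta_k\sim\mathrm{Uniform}(0,\varepsilon2^{-k}e^{-q_k^2})$ and set
$$f(x)\ \propto\ f_0(x)+\sum_{k\ge1}\theta_k\,\phi(x-q_k). \tag{3}$$
This density is regular and lies within $\varepsilon$ of $f_0$ in total variation. It is sub-Gaussian if $f_0$ is. The weights are drawn once and then held fixed.

**Theorem 4.2 (Generic noise is exact).** (Proof in Appendix A.2) Let $f_1,\dots,f_M$ be either one common draw from (3) or independent draws. For every $p$ and $T$, the noise is exact for $(p,T)$ with probability one. In particular, almost surely Problems 3.1 and 3.2 have the same answer and (2) holds for all $\psi\in[0,1]^M$ simultaneously.

The law of $f$ does not depend on $p$. We assume no moments, densities or faithfulness of the data.

### 4.2 Thresholding is reliable

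DAT declares separation when its objective falls below a tolerance $\eta_1$, and it then reports $\{m:\psi_m>\eta_2\}$. Exactness justifies this rule for the population objective.

**Corollary 4.3.** (Proof in Appendix A.3) Suppose the noise is exact for $(p,T)$. For every $\eta_2\in(0,1)$ there is an $\eta_1>0$ such that, for all $\psi$,
$$L(\psi)<\eta_1\ \Longrightarrow\ L(\mathbf 1_S)=0,\qquad S=\{m:\psi_m>\eta_2\}.$$

### 4.3 A fixed noise for sub-exponential data

**Theorem 4.4 (Irrational exponents are exact).** (Proof in Appendix A.4) Suppose each $f_m$ is bounded and equals $a\,x^\gamma e^{-bx^\alpha}$ for all large $x$, where $a,b>0$, $\gamma\in\mathbb R$, and $\alpha>0$ is irrational. The noise is exact for $(p,T)$ in each of the following cases:

(a) $\alpha<1$, and $Ee^{t|Z_m|}<\infty$ for all $m$ and some $t>0$;

(b) every $Z_m$ is bounded.

Amin and Wilson generate noise by raising the tails of a Laplace variable to the power $1.1$. Any irrational power above $1$ satisfies (a) for sub-exponential data, including their simulated data. Case (b) allows noise with thinner tails than a Gaussian. Applied to $\arctan Z_m$ in place of $Z_m$, it also gives a modified, non-random relaxation that is exact for every $p$.

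### 4.4 Limits of fixed noise

The quantifiers in Theorem 4.2 cannot be exchanged, even if we ask only that the two problems have the same answer.

**Proposition 4.5 (No noise works for all data).** (Proof in Appendix A.5) For every density $f_1$ there is a law of $(X,Y,Z_1)$, faithful to a complete directed acyclic graph, such that $X\perp Y\mid\tilde Z_{1/2}$.

The exponential moment in Theorem 4.4(a) cannot be replaced by a stretched-exponential one. The same example shows that (2) does not follow from the thick-tail assumption.

**Proposition 4.6 (Thick tails do not justify thresholding).** (Proof in Appendix A.5) Let $0<\alpha<\beta<1$ and $f_1(x)\propto e^{-|x|^\alpha}$. There is a law with $Ee^{|Z_1|^\beta}<\infty$ for which the thick-tail assumption holds and $X\perp Y\mid\tilde Z_{1/2}$, but $X\not\perp Y\mid Z_1$.

## 5. Conclusion

We have shown that generic noise makes DAT's relaxation exact for any data, and that every rounding of a solution is then a separating set.

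Our results concern the population objective. The tolerance in Corollary 4.3 depends on $p$ and the noise, and is not explicit. Future work could bound it under smoothness assumptions. Finding a solution remains NP-hard in the worst case (Amin and Wilson, 2024). We also leave open whether the unperturbed noise with power $1.1$ is exact for sub-exponential data.

## Appendix A. Theory

### A.1 Reduction to signed measures

Both theorems use one reduction. We express conditional covariances through two copies of the data, which encodes $p$ in countably many signed measures. The noise densities in this subsection are bounded.

Let $U=T_c(X)$ and $V=\mathbf 1\{Y\le s\}$ with $s\in\mathbb Q$. By the $\pi$–$\lambda$ theorem, $L(\psi)=0$ if and only if $\mathrm{Cov}(U,V\mid\tilde Z_\psi)=0$ almost surely for all these pairs.

Fix disjoint $I,F\subset\{1,\dots,M\}$ with $F\neq\emptyset$, and write $E_I=E[\,\cdot\mid Z_I]$. Let $(U',V',Z')$ be a conditionally independent copy of $(U,V,Z)$ given $Z_I$. Let $C$ be a rational box in $\mathbb R^I$ or the whole space. Define a finite signed measure on $(\mathbb R^2)^F$ by
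$$\nu(A)=E\big[\mathbf 1_C(Z_I)(U-U')(V-V')\,\mathbf 1\{(Z_m,Z'_m)_{m\in F}\in A\}\big].$$
Let $\mathcal V$ be the countable family obtained by varying $I,F,c,s,C$. It does not depend on the noise.

For bounded Borel functions $g=(g_m)_{m\in F}$, put
$$\nu[g]=\int\prod_{m\in F}g_m(z_m)g_m(z'_m)\,d\nu .$$
With $G=\prod_{m\in F}g_m(Z_m)$, expanding the product gives
$$\nu[g]=2E[\mathbf 1_C(Z_I)\Delta(g)],\qquad \Delta(g)=E_I[G]\,E_I[UVG]-E_I[UG]\,E_I[VG]. \tag{4}$$

Call $\nu$ *inert* if $\nu[g]=0$ for all $g$. For $w\in\mathbb R^F$ and $\lambda\in(0,\infty)^F$, write $f_{w,\lambda}=(f_m(w_m-\lambda_m\,\cdot))_{m\in F}$. Say that the noise *detects* $\nu$ if there is no $\lambda$ such that $\nu[f_{w,\lambda}]=0$ for almost every $w$.

**Lemma A.1.** If the noise detects every non-inert $\nu\in\mathcal V$, then it is exact for $(p,T)$.

*Proof.* Suppose $L(\psi)=0$. Put $I=\{m:\psi_m=1\}$ and $F=\{m:0<\psi_m<1\}$. We may assume $F\ne\emptyset$. For $m\in F$ let $\lambda_m=\psi_m/(1-\psi_m)$ and $W_m=\lambda_mZ_m+N_m$. Conditioning on $\tilde Z_\psi$ amounts to conditioning on $(Z_I,W)$.

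Let $G_w=\prod_{m\in F}f_m(w_m-\lambda_mZ_m)$. Given $Z_I$, the vector $W$ has density $E_I[G_w]$, and Bayes' formula gives
$$\mathrm{Cov}(U,V\mid Z_I,W=w)=\Delta(f_{w,\lambda})/E_I[G_w]^2. \tag{5}$$
Where the denominator vanishes, so does the numerator. Thus for almost every $w$ we have $\Delta(f_{w,\lambda})=0$ almost surely. By (4), no $\nu\in\mathcal V$ with these $I,F$ is detected, so all of them are inert. Varying $C$ in (4) gives $\Delta(g)=0$ almost surely, for each bounded $g$.

Now take $\psi'$ in the face of $\psi$. Split $F$ into $F_0,F_1,F_*$ according as $\psi'_m$ is $0$, $1$ or fractional. Define $\lambda'$ and $W'$ on $F_*$ as above. Let $D_n$ be the dyadic cube of side $2^{-n}$ containing $Z_{F_1}$. Choose $g_m=1$ on $F_0$, indicators of dyadic intervals on $F_1$, and $g_m=f_m(w_m-\lambda'_m\,\cdot)$ on $F_*$. Bayes' formula, as in (5), gives $\mathrm{Cov}(U,V\mid Z_I,W',D_n)=0$. Letting $n\to\infty$, martingale convergence gives $\mathrm{Cov}(U,V\mid\tilde Z_{\psi'})=0$. ∎

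### A.2 Proof of Theorem 4.2

The idea is to perturb the noise by $|F|+1$ distant copies of one bump. If a non-inert $\nu$ goes undetected, the bump heights solve $|F|+1$ polynomial equations. These have finitely many solutions for each $\lambda$. Since $\lambda$ has only $|F|$ coordinates, the solutions for all $\lambda$ together form a null set. We first prove two lemmas.

**Lemma A.2.** Let $g$ be regular, $B$ a bounded interval, and $\lambda_0>0$. There is a constant $C_0$ such that, for all $z\in\mathbb R$ and $\lambda,\lambda'\ge\lambda_0$,
$$\int_B|g(w-\lambda z)-g(w-\lambda'z)|\,dw\le C_0|\lambda-\lambda'|.$$

*Proof.* The integrand is at most the $|Dg|$-measure of the closed segment between $w-\lambda z$ and $w-\lambda'z$. For fixed $x$, the set of $w\in B$ whose segment contains $x$ has length at most $|z||\lambda-\lambda'|$. This set is empty unless $|z|\le(|x|+\sup_B|w|)/\lambda_0$. By Fubini's theorem we may take $C_0=\lambda_0^{-1}\int(|x|+\sup_B|w|)\,|Dg|(dx)$. ∎

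**Lemma A.3.** Let $\Lambda\subset\mathbb R^d$ be compact, $K>d$ and $r\geq1$. For $i=1,\dots,K$ let
$$P_i(t,\lambda)=t_i^r-R_i(t,\lambda)-R'_i(t,\lambda)$$
be polynomials in $t\in\mathbb R^K$ whose coefficients are Lipschitz in $\lambda\in\Lambda$. Suppose $R_i$ is homogeneous of degree $r$, the absolute values of its coefficients sum to at most $1/2$, and $\deg R'_i<r$. Then the set of $t$ that are a common zero of $P_1,\dots,P_K$ for some $\lambda\in\Lambda$ is Lebesgue null.

*Proof.* Let $D=K(r-1)+1$. Let $u(t)$ list the monomials of degree $D$, and let $v(t)$ list those of degree less than $D$. Each entry of $u$ is divisible by some $t_i^r$; fix one such $i$ for each entry. At a common zero we may replace this factor by $R_i+R'_i$. This gives
$$u=A(\lambda)u+A'(\lambda)v,$$
where $A,A'$ are Lipschitz and the absolute row sums of $A$ are at most $1/2$. Hence $u=(\mathrm{Id}-A)^{-1}A'v$.

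Every entry of $t_iv$ is an entry of $u$ or $v$. So $t_iv=A_i(\lambda)v$ for a Lipschitz matrix $A_i$. The vector $v$ contains the entry $1$, so $t_i$ is an eigenvalue of $A_i(\lambda)$. It is therefore a root of a monic polynomial whose coefficient vector $c_i(\lambda)$ is Lipschitz.

A root of a monic polynomial is a simple root of that polynomial or of one of its derivatives. By the implicit function theorem and second countability, the set of pairs (coefficient vector, real root) is covered by the graphs of countably many Lipschitz functions $\rho_1,\rho_2,\dots$, each defined on a ball. So every common zero has the form
$$t=\big(\rho_{j_1}(c_1(\lambda)),\dots,\rho_{j_K}(c_K(\lambda))\big).$$
These points lie in countably many Lipschitz images of subsets of $\mathbb R^d$. Each image is null in $\mathbb R^K$. ∎

*Proof of Theorem 4.2.* Fix a non-inert $\nu\in\mathcal V$ and a point $\lambda^0\in(0,\infty)^F$. Put $d=|F|$, $K=d+1$ and $r=2d$. We will find a deterministic compact neighborhood $\Lambda$ of $\lambda^0$ such that, almost surely, no $\lambda\in\Lambda$ makes $\nu[f_{w,\lambda}]$ vanish for almost every $w$. Countably many such neighborhoods cover $(0,\infty)^F$, and $\mathcal V$ is countable. The theorem then follows from Lemma A.1. Normalizing constants do not affect detection, so we drop them from (3).

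**Step 1: one bump.** Let $\mathcal H$ be the linear span of the functions $\phi(\cdot-q)$, $q\in\mathbb Q$. It is dense in $C_0(\mathbb R)$. Indeed, a finite signed measure annihilating $\mathcal H$ has zero convolution with $\phi$, and so is zero.

Any bounded Borel function is a bounded limit of $C_0$ functions, almost everywhere for the coordinate marginals of $|\nu|$. Since $\nu$ is not inert, dominated convergence yields $h_m\in\mathcal H$ with
$$\nu\big[(h_m(-\lambda^0_m\,\cdot))_m\big]\ne0 .$$
For an integer $n$, set $h=\sum_{m\in F}h_m(\cdot-mn)$ and $w^0_m=mn$. As $n\to\infty$, we have $h(w^0_m+x)\to h_m(x)$ boundedly for each $x$. Hence, for some $n$, $\nu[(h(w_m^0-\lambda^0_m\,\cdot))_m]\neq0$. Fix this $h\in\mathcal H$ and $w^0$. By continuity there is a cube $B$ around $w^0$ with
$$\kappa:=\int_B\nu\big[(h(w_m-\lambda^0_m\,\cdot))_m\big]\,dw\ne0 .$$

**Step 2: distant copies.** For an integer $\ell$ and $i,j\in\{1,\dots,K\}$, put $H_j=h(\cdot-j\ell)\in\mathcal H$ and $B_i=B+i\ell(1,\dots,1)$. For any regular functions $f=(f_m)_{m\in F}$, not necessarily positive, define
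$$J_i(f,\lambda)=\int_{B_i}\nu[f_{w,\lambda}]\,dw,\qquad P_i(t,\lambda)=\kappa^{-1}J_i\Big(\big(f_m+\textstyle\sum_jt_jH_j\big)_m,\ \lambda\Big).$$
Each $P_i$ is a polynomial in $t$ of degree at most $r$. Its coefficients are integrals of products of $r$ bounded regular factors. Changing one factor at a time and applying Lemma A.2 shows that they are Lipschitz in $\lambda$ on compact subsets of $(0,\infty)^F$.

The degree-$r$ part of $P_i$ does not depend on $f$. At $\lambda^0$ it equals
$$\kappa^{-1}\int_B\nu\Big[\big(\textstyle\sum_jt_j\,h(w_m+(i-j)\ell-\lambda^0_m\,\cdot)\big)_m\Big]\,dw .$$
Since $h$ vanishes at infinity, this tends coefficientwise to $t_i^r$ as $\ell\to\infty$. Fix $\ell$ so that, for every $i$, the coefficient errors have absolute sum at most $1/4$. Then fix a compact neighborhood $\Lambda\subset(0,\infty)^F$ of $\lambda^0$ on which this sum is at most $1/2$. These choices do not depend on $f$. For every regular $f$, Lemma A.3 shows that
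$$\{t:\ P_1(t,\lambda)=\dots=P_K(t,\lambda)=0\text{ for some }\lambda\in\Lambda\}\quad\text{is null}. \tag{6}$$

**Step 3: the random weights.** The functions $H_1,\dots,H_K$ involve finitely many centers $q_k$. Collect the weights at these centers, over all the draws used, in a vector $\theta\in\mathbb R^{n'}$. Condition on all other weights, and write $f^\theta$ for the resulting noise. Adding $\sum_jt_jH_j$ to every $f^\theta_m$ replaces $\theta$ by $\theta+\Gamma t$ for a fixed linear map $\Gamma$. This holds both for a common draw and for independent draws.

Consider the closed set
$$\mathcal B=\Big\{\theta\in\mathbb R^{n'}:\ \min_{\lambda\in\Lambda}\sum_i|J_i(f^\theta,\lambda)|=0\Big\}.$$
By (6), $\int\mathbf 1_{\mathcal B}(\theta+\Gamma t)\,dt=0$ for every $\theta$. Integrating over $\theta$ and using Tonelli's theorem and translation invariance shows that $\mathcal B$ is null.

The conditional law of $\theta$ has a density, and the minimum above is a measurable function of all the weights. So the minimum is positive almost surely. On this event, for every $\lambda\in\Lambda$ some $J_i(f,\lambda)$ is nonzero, and hence $\nu[f_{w,\lambda}]$ does not vanish for almost every $w$. ∎

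### A.3 Proof of Corollary 4.3

We first show that $L$ is continuous on the closed cube. Let $R$ be either $Y$ or a constant, and put
$$e(\psi)=E\big(U-E[U\mid R,\tilde Z_\psi]\big)^2 .$$
The $c$-th term of $L$ is the difference of two such functions and is at most $E[T_c(X)^2]$. It therefore suffices to show that $e$ is continuous. Since $\sqrt{e(\psi)}$ is $1$-Lipschitz in $U\in L^2$, uniformly in $\psi$, we may assume that $U$ is bounded.

The function $e$ is the infimum of $E(U-g(R,\tilde Z_\psi))^2$ over bounded continuous $g$. It is therefore upper semicontinuous (compare Wu and Verdú, 2012).

For lower semicontinuity, let $\psi^n\to\psi$. Form $\bar\psi^n$ from $\psi^n$ by setting to $1$ the coordinates where $\psi_m=1$. We can simulate $\tilde Z_{\psi^n}$ from $\tilde Z_{\bar\psi^n}$ and independent noise, so $e(\psi^n)\ge e(\bar\psi^n)$. Given the data, each remaining coordinate has a translated and rescaled copy of $f_m$ as its density, with scale tending to $1-\psi_m>0$. Translation and scaling are continuous in $L^1$. So the law of $(U,R,\tilde Z_{\bar\psi^n})$ converges in total variation to that of $(U,R,\tilde Z_\psi)$. Predictors may be taken bounded by $\|U\|_\infty$, and thus $e(\bar\psi^n)\to e(\psi)$. This proves continuity.

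Suppose now that no $\eta_1$ works. After passing to a subsequence, there are $\psi^n\to\psi$ with $L(\psi^n)\to0$ such that $S=\{m:\psi^n_m>\eta_2\}$ is constant and $L(\mathbf 1_S)>0$. By continuity, $L(\psi)=0$. Since $0<\eta_2<1$, the point $\mathbf 1_S$ lies in the face of $\psi$. This contradicts exactness. ∎

### A.4 Proof of Theorem 4.4

The idea is to expand $f(w-z)f(w-z')/f(w)^2$ in powers of $w^{-1}$ and $w^{\alpha-1}$. Irrationality keeps all the terms distinct, and their coefficients span the symmetric polynomials.

**Lemma A.4.** Let $f$ be as in Theorem 4.4, and let $\nu$ be a finite signed measure on $\mathbb R^2$. Suppose that either

(a) $\alpha<1$ and $\int e^{s(|z|+|z'|)}d|\nu|<\infty$ for some $s>0$, or

(b) $\nu$ has bounded support.

If $\int f(w-z)f(w-z')\,d\nu=0$ for almost every $w$, then $\int g(z)g(z')\,d\nu=0$ for every bounded Borel $g$.

*Proof.* Define
$$\Pi(\xi)=(1-\xi z)^\gamma(1-\xi z')^\gamma,\qquad \Sigma(\xi)=\frac{2-(1-\xi z)^\alpha-(1-\xi z')^\alpha}{\xi},$$
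$$\Psi(\xi,y)=\Pi(\xi)e^{by\Sigma(\xi)}=\sum_{j,k\ge0}Q_{jk}(z,z')\,y^j\xi^k .$$
Each $Q_{jk}$ is a symmetric homogeneous polynomial of degree $j+k$. For large $w$ and $|z|,|z'|\le w/2$,
$$f(w-z)f(w-z')/f(w)^2=\Psi(w^{-1},w^{\alpha-1}). \tag{7}$$
We first show that $\int Q_{jk}\,d\nu=0$ for all $j,k$.

**Case (a).** Put $\rho=1+|z|+|z'|$. On the complex polydisc $|\xi|,|y|\le1/(2\rho)$, the function $\Psi$ is holomorphic and bounded by a constant independent of $z,z'$. Cauchy's estimates give $|Q_{jk}|\le C(2\rho)^{j+k}$.

Take $\xi=w^{-1}$ and $y=w^{\alpha-1}$, so that $\xi\le y$ for $w\ge1$. Where $\rho y\le1/4$, the left side of (7) differs from $\sum_{j+k<n}Q_{jk}y^j\xi^k$ by at most $C_n(\rho y)^n$.

For large $w$ we also have $f(w-z)/f(w)\le Ce^{s|z|/2}$ for all $z$. Indeed, for $|z|\le w/2$ the ratio is at most $2^{|\gamma|}e^{Cy|z|}$. For $|z|>w/2$ it is at most $\|f\|_\infty/f(w)\le e^{sw/4}$. So where $\rho y>1/4$, the same difference is at most $C_n(e^{s\rho/2}+\rho^n)(4\rho y)^n$.

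Integrating these bounds gives, for every $n$ and almost every large $w$,
$$0=\sum_{j+k<n}w^{-j(1-\alpha)-k}\int Q_{jk}\,d\nu+O\big(w^{-n(1-\alpha)}\big).$$
The exponents $j(1-\alpha)+k$ are distinct because $\alpha$ is irrational, and only finitely many lie below any bound. If some integral were nonzero, take the one with the smallest exponent $\omega$. Choose $n>\omega/(1-\alpha)$, multiply by $w^\omega$, and let $w\to\infty$. This gives a contradiction.

**Case (b).** Let $\nu$ be supported in $[-R,R]^2$. Then $\Phi=\int\Psi\,d\nu$ is holomorphic on $\{|\xi|<1/R\}\times\mathbb C$. By (7) and the identity theorem, $\Phi(e^{-\zeta},e^{(\alpha-1)\zeta})=0$ whenever $\operatorname{Re}\zeta>\log R$. Replace $\zeta$ by $\zeta+2\pi in$ for $n\in\mathbb Z$. Since $\alpha$ is irrational, $\Phi(e^{-\zeta},\cdot)$ vanishes on a dense subset of a circle, and hence everywhere. So $\Phi\equiv0$, and its Taylor coefficients $\int Q_{jk}\,d\nu$ vanish.

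**Spanning.** Put $\sigma=z+z'$ and $\tau=(z-z')^2$. The symmetric homogeneous polynomials of degree $n$ have basis $\sigma^{n-2k}\tau^k$, $0\le k\le n/2$. Write $[\xi^i]$ for the coefficient of $\xi^i$. Then
$$Q_{jk}=\frac{b^j}{j!}[\xi^k]\,\Pi\,\Sigma^j,\qquad \Sigma=\alpha\sigma+\frac{\alpha(1-\alpha)}4(\sigma^2+\tau)\,\xi+\cdots .$$
The degrees in $\tau$ of $[\xi^i]\Pi$ and $[\xi^i]\Sigma$ are at most $\lfloor i/2\rfloor$ and $\lfloor(i+1)/2\rfloor$ respectively. These are less than $i$, except for $i=0$ in $\Pi$ and $i\in\{0,1\}$ in $\Sigma$. So for $k\le j$, the polynomial $Q_{jk}$ has degree exactly $k$ in $\tau$, with leading term
$$\frac{b^j}{j!}\binom jk(\alpha\sigma)^{j-k}\Big(\frac{\alpha(1-\alpha)}4\Big)^k\tau^k .$$
Thus the $Q_{n-k,k}$ with $0\le k\le n/2$ also form a basis.

It follows that all moments of the symmetrization of $\nu$ vanish. This measure has an exponential moment, so its Fourier transform is real analytic with zero Taylor series at the origin. The symmetrization is therefore zero. Since $g(z)g(z')$ is symmetric, the lemma follows. ∎

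*Proof of Theorem 4.4.* Let $\nu\in\mathcal V$. In case (b) it has bounded support. In case (a), Hölder's inequality and $U\in L^2$ give $\int e^{t(|z_m|+|z'_m|)/4}d|\nu|<\infty$ for each $m\in F$. Suppose that $\nu[f_{w,\lambda}]=0$ for some $\lambda$ and almost every $w$. By Lemma A.1, it suffices to show that $\nu$ is inert.

Label $F=\{1,\dots,d\}$. We show by induction on $j$ that the first $j$ entries of $f_{w,\lambda}$ can be replaced by any bounded Borel $g_1,\dots,g_j$, with the integral still vanishing for almost every $(w_{j+1},\dots,w_d)$. The case $j=0$ is our hypothesis.

Given case $j$, fix $g_1,\dots,g_j$. By Fubini's theorem, for almost every $(w_{j+2},\dots,w_d)$ the integral vanishes for almost every $w_{j+1}$. Multiply $\nu$ by the bounded factors with $m\ne j+1$, and take its image under $(\lambda_{j+1}z_{j+1},\lambda_{j+1}z'_{j+1})$. Lemma A.4 applied to this image gives case $j+1$. Case $d$ says that $\nu$ is inert. ∎

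### A.5 Counter-examples

In both examples $X,Y\in\{-1,1\}$. Write $Z=Z_1$, $f=f_1$ and $W=Z+N_1=2\tilde Z_{1/2}$. We choose a law for $(X,Y,W)$ under which $X\perp Y\mid W$, and then deconvolve it. The *spectrum* of a function is the support of its Fourier transform.

*Proof of Proposition 4.5.* Take a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-3,3]$. Put $\chi_\delta(x)=\delta\chi(\delta x)$ and $r=\chi_\delta-\chi_\delta*f$. Then $\hat r=1-\hat f$ on $[-3\delta,3\delta]$, and
$$\|r\|_1\le\int f(x)\,\|\chi-\chi(\cdot-\delta x)\|_1\,dx\to0\quad\text{as }\delta\to0 .$$
Fix $\delta$ with $\|r\|_1<1/20$. Let $u_0$ be a strictly positive bounded density with spectrum in $[-\delta/2,\delta/2]$, such as a Fejér kernel convolved with $\phi$. Let $u$ be the density proportional to $\sum_{n\ge0}(20|r|)^{*n}*u_0$. It is positive, has spectrum in the same interval, and satisfies $|r|*u\le u/20$.

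Define
$$v_{xy}(w)=\tfrac14u(w)\big(1+\tfrac x2\cos\delta w\big)\big(1+\tfrac y2\cos\delta w\big),\qquad p_{xy}=\sum_{n\ge0}r^{*n}*v_{xy}.$$
We have $u/16\le v_{xy}\le9u/16$. Hence $|p_{xy}-v_{xy}|\le\frac{9}{16\cdot19}u$, and so $p_{xy}>0$. The spectrum of $v_{xy}$ lies in $[-3\delta,3\delta]$, so taking Fourier transforms gives $f*p_{xy}=v_{xy}$.

Thus $p_{xy}(z)$ is a probability density for $(X,Y,Z)$, and under it $(X,Y,W)$ has density $v_{xy}(w)$. In particular $X\perp Y\mid W$ and
$$E[X\mid Y,W]=E[Y\mid X,W]=\tfrac12\cos\delta W .$$

It remains to check that no independence statement holds among $X,Y,Z$. First, $\mathrm{Cov}(X,Y)=\mathrm{Var}(\frac12\cos\delta W)>0$. Next, $X$ depends on $W$, and hence on $Z$, both marginally and given $Y$. The same holds with $X$ and $Y$ exchanged.

Finally, suppose $X\perp Y\mid Z$. Since $p_{xy}=p_{yx}$, we have $E[X\mid Z]=E[Y\mid Z]=:\mu(Z)$. Computing $E[XY]$ by conditioning on $Z$ and on $W$ gives
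$$E[\mu(Z)^2]=E\big[E[\mu(Z)\mid W]^2\big].$$
So $\mu(Z)=E[\mu(Z)\mid W]=\frac12\cos\delta(Z+N_1)$ almost surely. This is impossible, because $N_1$ has a density and is independent of $Z$. ∎

*Proof of Proposition 4.6.* Fix $\gamma\in(\beta,1)$. Let $\mathcal E$ be the space of continuous functions bounded by $Ce^{-c|x|^\gamma}$ for some $C,c>0$. It is closed under convolution and under multiplication by bounded continuous functions.

We use three standard facts about the Gevrey class of order $1/\gamma>1$ (Rodino, 1993, Chapter 1):

- It contains nonnegative cutoff functions equal to $1$ on a given compact set and supported in a given neighborhood of that set.
- It is closed under multiplication by real-analytic functions.
- Its compactly supported members have inverse Fourier transforms in $\mathcal E$.

By Bernstein's theorem, $f(x)=\int e^{-s|x|}\pi(ds)$ for a finite positive measure $\pi$ on $(0,\infty)$. So $\hat f(\xi)=\int\frac{2s}{s^2+\xi^2}\pi(ds)$ is positive, strictly decreasing in $|\xi|$, and real analytic for $\xi\ne0$. Dividing an even cutoff by $\hat f$ gives a real $k\in\mathcal E$ with $\hat k\hat f=1$ on $1\le|\xi|\le15$.

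There is also a nonnegative $\kappa\in\mathcal E$ with $\kappa(0)=1$ and spectrum in $[-1,1]$: take a multiple of the squared modulus of the inverse transform of a cutoff supported in $[-\frac12,\frac12]$.

Let $\mu$ be the density proportional to $\kappa*e^{-2|\cdot|^\beta}$, and let $u=\mu*f$. Both are bounded and have spectrum in $[-1,1]$. Subadditivity of $|x|^\beta$ gives $\mu(z)\ge ce^{-2|z|^\beta}$ and $\int e^{|z|^\beta}\mu(z)\,dz<\infty$. Since $\alpha<\beta$, condition (1) holds when $Z\sim\mu$. The other parts of the thick-tail assumption follow directly from the form of $f$.

Take real $A,B\in\mathcal E$ with spectra in $7\le|\xi|\le9$ and $3\le|\xi|\le5$ respectively. Define
$$p_{xy}=\tfrac14\big[\mu+\tau x\,k*(uA)+\tau y\,k*(uB)+\tau^2xy\,k*(uAB)\big].$$
The three convolutions lie in $\mathcal E$, so they are bounded by a multiple of $\mu$. For small $\tau>0$, $p_{xy}$ is therefore a probability density with $Z\sim\mu$. The spectra of $uA$, $uB$ and $uAB$ lie in $1\le|\xi|\le15$. Hence
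$$f*p_{xy}=\tfrac14u\,(1+\tau xA)(1+\tau yB),$$
and $X\perp Y\mid W$. On the other hand, $X\perp Y\mid Z$ holds if and only if
$$\mu\cdot\big(k*(uAB)\big)=\big(k*(uA)\big)\big(k*(uB)\big). \tag{8}$$

Suppose (8) held for all such $A,B$. By bilinearity it would hold for $A(x)=\kappa(x/n)e^{8ix}$ and $B(x)=\kappa(x/n)e^{\pm4ix}$. Let $n\to\infty$, and write $H_\omega=k*(ue^{i\omega\,\cdot})$. Dominated convergence gives
$$\mu H_{12}=H_8H_4,\qquad \mu H_4=H_8\overline{H_4}.$$
Thus $|H_{12}|=|H_4|$ everywhere. But for $\omega\in\{4,12\}$, Plancherel's theorem gives
$$\|H_\omega\|_2^2=\frac1{2\pi}\int_{-1}^1\frac{|\hat u(\xi)|^2}{\hat f(\xi+\omega)^2}\,d\xi ,$$
which is strictly larger at $\omega=12$ than at $\omega=4$. So (8) fails for some $A,B$, and the corresponding law is the required example. ∎
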